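\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,a4wide}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathrm F}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Pj}{\mathrm P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}

\title{Adversarial Robust Low Rank Matrix Estimation:\\
A Short Proof with One Empirical Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sasai and Fujisawa bounded the error of the penalized Huber estimator for trace
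regression with adversarially corrupted outputs. We give short proofs of their
deterministic main theorem and of their bounds for matrix compressed sensing,
the lasso and matrix completion. One convexity inequality replaces the cone
argument and gives the main theorem in a few lines. For the statistical bounds,
we remove the adversary by capping the loss increment. A single application of
symmetrization and contraction then controls noise, curvature and outliers
together. No chaining, peeling, Chevet inequality or Talagrand concentration
inequality is used. The constants are explicit, and for compressed sensing and
the lasso the tuning no longer depends on the number of outliers or the
confidence level. We also state the conditions that the original proofs use
implicitly, and show by examples that they cannot be omitted.

\medskip\noindent
\emph{MSC:} 62G35, 62G05.\quad
\emph{Keywords:} Huber loss, trace regression, robustness, contraction principle.
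\end{abstract}

\tableofcontents

\section{Introduction}\label{s:intro}

The $\ell_1$ penalty for sparse vectors \cite{Tib} and the nuclear norm penalty
for low rank matrices \cite{NW11,NW12,Klo} are standard tools of
high-dimensional estimation. This paper concerns their behavior when some
outputs are corrupted. The model is
\begin{equation}\label{model}
y_i=\ip{X_i}{B^*}+\xi_i+\sqrt n\,\theta_i^*,\qquad i=1,\dots,n.
\end{equation}
Here $B^*\in\R^{d_1\times d_2}$ has rank at most $r$, the $X_i$ are covariates
and the $\xi_i$ are random noises. An adversary who has seen the whole sample
chooses the vector $\theta^*$, subject only to its having at most $o$ nonzero
entries. We write $\epsilon=o/n$.

For an $s$-sparse coefficient vector in $\R^d$, Nguyen and Tran \cite{NT}
showed that the outliers add at most a term of order $\sqrt{\epsilon\log n}$ to
the error of an extended lasso. Dalalyan and Thompson \cite{DT} reduced this
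term to $\epsilon$, up to logarithms. Thompson \cite{Th20} obtained
$\epsilon\log(1/\epsilon)$ with a sorted loss and treated matrices as well.
Sasai and Fujisawa \cite{SF} studied the estimator
\begin{equation}\label{est}
\hat B\in\argmin_{B\in\mathcal C}\Big\{\frac1n\sum_{i=1}^n
\ell\big(y_i-\ip{X_i}{B}\big)+\lambda\|B\|_*\Big\},\qquad
\ell(t)=\begin{cases}t^2/2,&|t|\le\tau,\\ \tau|t|-\tau^2/2,&|t|>\tau,\end{cases}
\end{equation}
where $\lambda,\tau>0$ and $\|\cdot\|_*$ is the nuclear norm. In their notation
$\lambda=\lambda_*$ and $\tau=\lambda_o\sqrt n$. The closed convex set
$\mathcal C\ni B^*$ is the whole space, except in matrix completion. For
subGaussian covariates and noise with a finite first moment, their rate is
\begin{equation}\label{rate}
\sqrt{\frac{r(d_1+d_2)}n}+\sqrt{\frac{\log(1/\delta)}n}
+\epsilon\sqrt{\log\frac1\epsilon},
\end{equation}
with $s\log(d/s)$ in place of $r(d_1+d_2)$ for the lasso. They deduce this, and
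two bounds for matrix completion, from a deterministic main theorem.

The proof in \cite{SF} first places the error in a cone and then controls three
random processes. The noise process is handled by generic chaining and peeling,
the outlier process by a Chevet-type inequality from \cite{Th20}, and the
curvature process by Talagrand's inequality with symmetrization and
contraction. Matrix completion needs a further case distinction on the
spikiness of the error.

We prove the main theorem and all four statistical bounds from two
observations. First, convexity and the restricted eigenvalue condition give an
inequality that holds on the whole segment from $B^*$ to $\hat B$, whatever the
data are (Lemma~\ref{l:basic}). There is then no need to show that the error
lies in a cone. Second, since $\ell$ is $\tau$-Lipschitz, the capped increment
\begin{equation}\label{cap}
f(\xi,x)=\min\big\{\ell(\xi-x)-\ell(\xi),\ b-\tau|x|\big\}
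\end{equation}
is a lower bound for the loss increment of a clean observation, and $f-b$ is a
lower bound for that of a corrupted one. So, at a cost of $b\epsilon$, the
corrupted loss can be replaced by an average of independent Lipschitz
functions. This average is the only empirical process in the proof. After
contraction it is bounded by a finite union bound or, for matrix completion, by
the matrix Bernstein inequality.

Read literally, the statements in \cite{SF} lack a few conditions on which
their proofs rely, and they fail without them. We prove the statements with
these conditions made explicit. Section~\ref{s:implicit} lists them.

Section~\ref{s:res} contains the error bounds and Section~\ref{s:rel} discusses
earlier work. Section~\ref{s:key} states the main theorem and the three
auxiliary results. The proofs are in the Appendix.

\section{Results}\label{s:res}

Let $\psi=\ell'$, so that $|\psi(t)|=\min\{|t|,\tau\}$. For a positive
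semidefinite $\Sigma$, put $\|M\|_\Sigma=\|\Sigma^{1/2}\mathrm{vec}(M)\|_2$. In
all probabilistic statements, $0<\delta<1$, the pairs $(X_i,\xi_i)$ are
independent, and $\E\ip{X_i}{M}^2=\|M\|_\Sigma^2$ for all $i$ and $M$. The noise
$\xi_i$ may depend on $X_i$. Each bound holds on one event for all choices of
the adversary and all minimizers in \eqref{est}.

\subsection{Adversarial matrix compressed sensing}

For a matrix $E$, let $\Pi_l$ and $\Pi_r$ be the orthogonal projections onto
its column and row spaces. Put $\Pj_E^\perp M=(I-\Pi_l)M(I-\Pi_r)$ and
$\Pj_EM=M-\Pj_E^\perp M$.

\begin{definition}[MRE condition]
$\Sigma$ satisfies $\mathrm{MRE}(r,c_0,\kappa)$, for an integer $r\ge1$ and
$c_0,\kappa>0$, if $\kappa\|\Pj_EM\|_\F\le\|M\|_\Sigma$ whenever
$\mathrm{rank}(E)\le r$ and $\|\Pj_E^\perp M\|_*\le c_0\|\Pj_EM\|_*$.
\end{definition}

We use the abbreviations
\[
c_\kappa=\frac{c_0+1}{\kappa},\qquad S=c_\kappa\sqrt r,\qquad
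q=\frac{c_0-1}{c_0+1},\qquad
\rho=\max_{\|u\|_2=\|v\|_2=1}\|uv^\top\|_\Sigma .
\]

\begin{definition}[$L$-subGaussian covariates]
Let $\|x\|_{\psi_2}=\inf\{k>0:\E e^{x^2/k^2}\le2\}$ and $L\ge1$. A random matrix
or vector $X$ is $L$-subGaussian if every $x=\ip XM$ satisfies
$\|x-\E x\|_{\psi_2}\le L\sqrt{\mathrm{Var}\,x}$.
\end{definition}

\begin{assumption}\label{a:cs}
For every $i$:
\begin{itemize}
\item[(i)] $X_i$ is $L$-subGaussian, and $\Sigma$ satisfies
$\mathrm{MRE}(r,c_0,\kappa)$ with $c_0>1$;
\item[(ii)] $\E|\xi_i|\le\sigma$;
\item[(iii)] $\E[\psi(\xi_i)X_i]=0$.
\end{itemize}
\end{assumption}

\begin{theorem}\label{t:cs}
Let Assumption~\ref{a:cs} hold and put $D=d_1+d_2$. Choose
\begin{equation}\label{tune}
\tau\ge72L^4\sigma,\qquad \lambda\ge\frac{90}{q}\,\tau L\rho\sqrt{\frac Dn},
\end{equation}
and define
\begin{equation}\label{Rcs}
R=24\lambda S+432\,\tau L\Big(\sqrt{\frac{\log(2/\delta)}n}
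+\epsilon\sqrt{\log\frac e\epsilon}\Big),
\end{equation}
where the last term is zero if $o=0$. If $R\le\tau/(4\sqrt3L^2)$, then
$\|\hat B-B^*\|_\Sigma<R$ with probability at least $1-\delta$.
\end{theorem}

\begin{remark}\label{r:cs}
Theorem 2.1 of \cite{SF} concerns the choice $\lambda=c_{mcs}\tau Lr_\lambda$,
where
\[
r_\lambda=\rho\sqrt{\frac Dn}+\frac1S\Big(\frac{1+\sqrt{\log(1/\delta)}}{\sqrt n}
+\epsilon\sqrt{\log\frac1\epsilon}\Big)
\]
and $\epsilon$ is small. For $c_{mcs}\ge90/q$ and $\epsilon\le1/2$, this choice
satisfies \eqref{tune} and gives $R\le(24c_{mcs}+864)\,\tau LS\,r_\lambda$. This
is the bound $r_{mcs}$ of \cite{SF}, with probability $1-\delta$ instead of
$1-3\delta$. Equality in \eqref{tune} gives the same rate with a tuning that
involves none of $o$, $\delta$, $r$ and $\kappa$. The dependence of $\lambda$ on
$o$ is noted as a drawback in \cite{SF}.
\end{remark}

\subsection{Adversarial lasso}

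In this setting $X_i$ and $B^*$ are vectors in $\R^d$, and $B^*$ has at most
$s$ nonzero entries, where $1\le s\le d$. To treat both problems at once, we
let $\|\cdot\|_*$ denote the $\ell_1$ norm here, and we put $r=s$ and
$\rho^2=\max_j\Sigma_{jj}$. The maps $\Pj_{B^*}$ and $\Pj_{B^*}^\perp$ restrict a
vector to the support of $B^*$ and to its complement.

\begin{definition}[RE condition]
$\Sigma$ satisfies $\mathrm{RE}(s,c_0,\kappa)$ if
$\kappa\|v_J\|_2\le\|v\|_\Sigma$ whenever $|J|\le s$ and
$\|v_{J^c}\|_1\le c_0\|v_J\|_1$.
\end{definition}

\begin{theorem}\label{t:lasso}
With these conventions, and with RE in place of MRE, Theorem~\ref{t:cs} holds
with $D=\log(ed/s)$.
\end{theorem}

Theorem 2.2 of \cite{SF} follows as in Remark~\ref{r:cs}.

\subsection{Adversarial matrix completion}

Let $d_{mc}=\sqrt{d_1d_2}>1$ and
$\mathcal C=\{B:\|B\|_\infty\le\alpha^*/d_{mc}\}$, where $\|\cdot\|_\infty$ is the
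entrywise norm and $\alpha^*\ge1$. The requirement $B^*\in\mathcal C$ is the
spikiness condition. Put
\[
\Lambda=\log\frac{d_1+d_2}{\delta},\qquad
\omega=\sqrt{\frac{\max\{d_1,d_2\}\,\Lambda}{n}},\qquad
p=\max_i\Prob\big(|\xi_i|>\tau/2\big).
\]

\begin{assumption}\label{a:mc}
For every $i$:
\begin{itemize}
\item[(i)] $X_i=d_{mc}\zeta_iE_i$, where $\zeta_i$ is a random sign and $E_i$ is
uniform on the matrices $e_ke_l^\top$;
\item[(ii)] $\E[\xi_i^2\mid E_i]\le\sigma_\xi^2$;
\item[(iii)] $\E[\psi(\xi_i)X_i]=0$.
\end{itemize}
\end{assumption}

\begin{theorem}\label{t:mc}
Let Assumption~\ref{a:mc} hold and let
$\lambda\ge32\max\{\sigma_\xi\omega,\ \tau d_{mc}\Lambda/n\}$. With probability at
least $1-\delta$,
\begin{equation}\label{Rmc}
\|\hat B-B^*\|_\F<R:=32\Big(1+\frac{4\alpha^*}\tau\Big)\lambda\sqrt r
+\alpha^*\Big(2048\sqrt r\,\omega+\frac{2\tau\epsilon}{\lambda\sqrt r}+6\sqrt p\Big).
\end{equation}
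\end{theorem}

The two noise models of \cite{SF} differ only in the resulting bound on $p$.

\begin{corollary}\label{c:mc}
Let Assumption~\ref{a:mc} hold, let $\tau\ge1$, and take
$\lambda=c\,r_\lambda/\sqrt r$, where $c\ge32$ and
\[
r_\lambda=\sigma_\xi\sqrt r\,\omega+\tau\sqrt r\,\frac{d_{mc}\Lambda}n+\sqrt{\tau\epsilon}.
\]
Put $\pi_n=rd_{mc}\log d_{mc}/n$. For an absolute constant $C$, the following
bounds hold with probability at least $1-\delta$.
\begin{itemize}
\item[(a)] If $\E|\xi_i|^\alpha\le\sigma_{\xi,\alpha}^\alpha$ with $\alpha\ge2$, and
$\tau\ge2\sigma_{\xi,\alpha}\min\{\epsilon^{-1/(\alpha+1)},\pi_n^{-1/\alpha}\}$, then
\[
\|\hat B-B^*\|_\F<C\alpha^*\big(c\,r_\lambda+\sqrt r\,\omega
+\epsilon^{\frac{\alpha}{2(\alpha+1)}}\big).
\]
\item[(b)] If $\Prob(|\xi_i|>t)\le2\exp\{-(t/\sigma_{\xi,\psi_\alpha})^\alpha\}$ for
all $t>0$, and
$\tau\ge2\sigma_{\xi,\psi_\alpha}\min\{\log^{1/\alpha}\frac1\epsilon,
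\log^{1/\alpha}\frac1{\pi_n}\}$, then
\[
\|\hat B-B^*\|_\F<C\alpha^*\big(c\,r_\lambda+\sqrt r\,\omega+\sqrt\epsilon\big).
\]
\end{itemize}
\end{corollary}

\begin{remark}
Since $\log(d_{mc}/\delta)\le\Lambda\le4\log(d_{mc}/\delta)$, parts (a) and (b)
give Theorems 2.3 and 2.4 of \cite{SF}. There, the last two terms of each bound
carry the factor $\alpha^{*2}$ rather than $\alpha^*$.
\end{remark}

\subsection{Conditions implicit in the original statements}\label{s:implicit}

Our statements make four conditions explicit. Appendix~\ref{s:ex} shows that the
printed statements of \cite{SF} fail without each of them.
\begin{enumerate}
\item \emph{The cone constant.} The proof of \cite[Proposition B.2]{SF} uses
the inequality $(\lambda+C_s)/(\lambda-C_s)\le c_0$, with $C_s$ as in
Theorem~\ref{t:main} below. In the statistical theorems this requires $c_0>1$,
and a constant in $\lambda$ of order $1/q$. That constant is absolute when, for
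example, $c_0\ge2$.
\item \emph{The scale.} The curvature calculation in
\cite[Proposition C.1]{SF}, which is reused for matrix completion, takes
$\tau\ge1$. In that case the printed requirement $r_{mcs}\le1/(4\sqrt3L^2)$
implies ours. Theorems~\ref{t:cs}--\ref{t:mc} hold for all $\tau>0$.
\item \emph{The parameter $\rho$.} For matrices, \cite{SF} describes $\rho^2$
as the largest diagonal entry of $\Sigma$. The operator norm bound that it
quotes from \cite{NW11} needs the maximum over rank one matrices, as defined
above. The two agree when $\Sigma=I$.
\item \emph{The variance in matrix completion.} The computation in
\cite[Lemma E.1]{SF} needs $d_1\asymp d_2$ and a bound on the conditional second
moment of $\xi_i$. For general shapes, $d_{mc}$ must become $\max\{d_1,d_2\}$
inside $\omega$.
\end{enumerate}
We also read $\log(d/s)$ as $\log(ed/s)$, as usual. This changes only constants
when $s\le d/2$, and keeps the dimension term from vanishing at $s=d$.

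\section{Related works}\label{s:rel}

\subsection{Regression with corrupted outputs}

Besides \cite{SF}, the closest work is that of Chinot \cite{Chi}. He analyzes
regularized estimators with a convex Lipschitz loss through a local Bernstein
condition, localized complexities and a sparsity equation. The Lipschitz
property limits the effect of the outliers there, as it does here. His clean
observations are assumed to be i.i.d., which excludes an adversary who selects
the corrupted positions after seeing the sample.

Such an adversary is allowed by Thompson \cite{Th20,Th23} and by Minsker,
Ndaoud and Wang \cite{MNW}. They use sorted penalties, and their tuning does
not require $o$. Like \cite{SF}, they establish separate inequalities for the
curvature, the noise and the outliers.

\subsection{Lipschitz losses and matrix completion}

Localization by convexity, followed by symmetrization and contraction, is a
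known method for uncorrupted data; see van de Geer \cite{vdG}, Elsener and van
de Geer \cite{EvdG}, and Alquier, Cottet and Lecu\'e \cite{ACL}. Diakonikolas
et al.\ \cite{DGKPX} recently used convex localization for least absolute
deviations with corrupted responses. In matrix completion, the reduction by
contraction to an operator norm appears in \cite{NW12,Klo,DPBW}.

Lemma~\ref{l:basic} combines the monotonicity argument of \cite{FLSZ}, which
\cite{SF} also uses, with the usual decomposability calculation
\cite{BRT,NW11}. Our bound on the expected Huber curvature is the truncation
argument of \cite{SZF,SF}.

\subsection{Truncation and discretization}

Truncation is a familiar way to limit an adversary in mean estimation
\cite{LM}. The cap \eqref{cap} is also related to the variational formula for
tail averages \cite{RU}. Lemma~\ref{l:maurey} is Maurey's empirical method
\cite{Pis}, in a form close to the one Bellec \cite{Bel} used for localized
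Gaussian widths. Our contribution is to put the truncation inside a Lipschitz
minorant of the loss, so that a single process suffices in all three models.

\section{Main theorem, key proposition and lemmas}\label{s:key}

The statements of this section apply both to matrices and to the lasso. Put
$\hat\Theta=\hat B-B^*$, $z_i=\xi_i+\sqrt n\,\theta_i^*$ and
\[
F(\Theta)=\frac1n\sum_{i=1}^n\big\{\ell(z_i-\ip{X_i}\Theta)-\ell(z_i)\big\}.
\]

\subsection{Main theorem}

The following is Theorem 4.1 of \cite{SF}, whose precise form is Theorem B.1
there, with the same constants. We shorten the products $a_\F r_{a,\F}$,
$a_*r_{a,*}$, $b_\F r_{b,\F}$, $b_*r_{b,*}$, $c_2r_{c,\F}$ and $c_3r_c$ of
\cite{SF} to their first factors.

\begin{theorem}\label{t:main}
Let $\Sigma$ satisfy $\mathrm{MRE}(r,c_0,\kappa)$. Given $c_1>0$ and
$a_\F,a_*,b_\F,b_*,c_2,c_3\ge0$, put
\[
C_s=\frac{a_\F+\sqrt2b_\F}{S}+a_*+\sqrt2b_*,\qquad C_\lambda=(C_s+\lambda)S,
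\]
and suppose that
\begin{equation}\label{maincond}
\lambda>C_s,\qquad\frac{\lambda+C_s}{\lambda-C_s}\le c_0,\qquad
r_0>\frac{c_2+C_\lambda+\sqrt{c_1c_3}}{c_1}.
\end{equation}
Suppose also that, whenever $\Theta=\eta\hat\Theta$ with $0<\eta\le1$ and
$\|\Theta\|_\Sigma=r_0$, the numbers $x_i=\ip{X_i}\Theta$ satisfy
\begin{align}
\Big|\frac1n\sum_i\psi(\xi_i)x_i\Big|&\le a_\F r_0+a_*\|\Theta\|_*,\label{h1}\\
\Big|\frac\tau n\sum_iu_ix_i\Big|&\le b_\F r_0+b_*\|\Theta\|_*
\quad\text{for all $o$-sparse $u$ with }\|u\|_\infty\le\sqrt2,\label{h2}\\
\frac1n\sum_i\{\psi(\xi_i)-\psi(\xi_i-x_i)\}x_i&\ge c_1r_0^2-c_2r_0-c_3.\label{h3}
\end{align}
Then $\|\hat B-B^*\|_\Sigma<r_0$.
\end{theorem}

In \cite{SF} the bound on $\|u\|_\infty$ is an unspecified constant, and the
hypothesis is applied to vectors with entries as large as $2$. The value
$\sqrt2$ is enough. The theorem follows directly from the next lemma.

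\begin{lemma}\label{l:basic}
Let $\Sigma$ satisfy $\mathrm{MRE}(r,c_0,\kappa)$ with $c_0\ge1$. If
$\Theta=\eta\hat\Theta$ with $0<\eta\le1$, then
\[
F(\Theta)\le\ip{\nabla F(\Theta)}\Theta
\le\lambda S\|\Theta\|_\Sigma-q\lambda\|\Theta\|_* .
\]
\end{lemma}

\subsection{Reduction to one empirical process}

For the statistical bounds we do not verify \eqref{h1}--\eqref{h3} one at a
time. We use Lemma~\ref{l:basic} through the following proposition. Let
$\varrho_1,\dots,\varrho_n$ be independent uniform signs, independent of the
sample.

\begin{proposition}\label{p:key}
Let $\Sigma$ satisfy $\mathrm{MRE}(r,c_0,\kappa)$ with $c_0>1$. For
$\gamma,R>0$ put
\[
K=\{\Theta\in\mathcal C-B^*:\ \gamma\|\Theta\|_\Sigma^2+q\lambda\|\Theta\|_*\le\gamma R^2\},
\]
and let $\mathcal I$ be an interval containing all possible values of
$\ip{X_i}\Theta$ for $\Theta\in K$. Let $f:\R\times\mathcal I\to\R$ and a bounded
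$w:\R\to(0,\infty)$ be measurable, with $f(\xi,0)=0$ and with $f(\xi,\cdot)$
being $w(\xi)$-Lipschitz. Suppose that, for some $b,\nu\ge0$,
\begin{itemize}
\item[(i)] $f(\xi,x)\le\ell(\xi-x)-\ell(\xi)$ and, if $o>0$, also
$f(\xi,x)\le b-\tau|x|$;
\item[(ii)] $\E f(\xi_i,\ip{X_i}\Theta)\ge\gamma\|\Theta\|_\Sigma^2-\nu$ for all
$i$ and all $\Theta\in K$;
\item[(iii)] $\lambda SR+b\epsilon+\nu\le\gamma R^2/2$.
\end{itemize}
Put $G=n^{-1}\sum_i\varrho_iw(\xi_i)X_i$. Then, for every $t>0$,
\[
\Prob\big(\|\hat\Theta\|_\Sigma\ge R\big)\le
e^{-t\gamma R^2/4}\,\E\exp\Big(t\sup_{\Theta\in K}\ip G\Theta\Big).
\]
\end{proposition}

\subsection{A finite set for compressed sensing and the lasso}

In matrix completion the last supremum is bounded by a multiple of
$\|G\|_\op$. In the other two models we reduce it to a finite maximum. Let $D$
be as in Theorem~\ref{t:cs} or Theorem~\ref{t:lasso}.

\begin{lemma}\label{l:maurey}
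Let $T,R>0$ satisfy $T\rho/R\ge\sqrt r$. There is a finite set
$\mathcal W\subset\{W:\|W\|_\Sigma=1\}$ with $\log|\mathcal W|\le6D(T\rho/R)^2$
such that
\[
\ip G\Theta\le\sqrt5\,R\max_{W\in\mathcal W}|\ip GW|
\]
whenever $\|\Theta\|_*\le T$, $\|\Theta\|_\Sigma\le R$ and $\mathrm{vec}(G)$ lies
in the range of $\Sigma$.
\end{lemma}

\appendix

\section{Structure of the appendix and standard facts}

Appendix~\ref{s:det} proves the main theorem. Appendix~\ref{s:tools} proves
Proposition~\ref{p:key} and Lemma~\ref{l:maurey}, and Appendices~\ref{s:cs}
and~\ref{s:mc} prove the statistical bounds. Appendix~\ref{s:ex} contains
examples and is not used in any proof. We use no result of \cite{SF}. We quote
only the following textbook facts, in which $\Phi$ is convex and nondecreasing.

\begin{description}
\item[Symmetrization.] For independent integrable processes $g_i(\Theta)$,
\[
\E\,\Phi\Big(\sup_\Theta\sum_i\{\E g_i(\Theta)-g_i(\Theta)\}\Big)
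\le\E\,\Phi\Big(2\sup_\Theta\sum_i\varrho_ig_i(\Theta)\Big).
\]
This follows by introducing an independent copy and using Jensen's inequality
twice, as in \cite[Lemma 6.3]{LT}.
\item[Contraction.] If $\mathcal T\subset\R^n$ is bounded and each $\phi_i$ is
$w_i$-Lipschitz with $\phi_i(0)=0$, then
\[
\E\,\Phi\Big(\sup_{x\in\mathcal T}\sum_i\varrho_i\phi_i(x_i)\Big)
\le\E\,\Phi\Big(\sup_{x\in\mathcal T}\sum_i\varrho_iw_ix_i\Big).
\]
This is \cite[Theorem 11.6]{BLM} after rescaling the coordinates; see also
\cite[Theorem 4.12]{LT}.
\item[Nets.] The unit sphere of $\R^d$ has a $1/4$-net with at most $9^d$
points. If $u$ and $v$ range over such nets, then
$\|M\|_\op\le2\max_{u,v}u^\top Mv$ \cite[Sections 4.2 and 4.4]{Ver}.
\item[Matrix Bernstein.] Let $Y_i$ be independent centered $d_1\times d_2$
matrices with $\|Y_i\|_\op\le U$. Suppose that $\sum_i\E Y_iY_i^\top$ and
$\sum_i\E Y_i^\top Y_i$ have operator norm at most $V$. Then
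\[
\E\exp\Big(t\Big\|\sum_iY_i\Big\|_\op\Big)\le(d_1+d_2)e^{t^2V}
\qquad(0<t\le1/U).
\]
This is \cite[Lemmas 3.5.1 and 6.6.2]{Tro}, applied to the Hermitian dilations.
\end{description}

We also use the remainder $\Delta(\xi,x)=\ell(\xi-x)-\ell(\xi)+\psi(\xi)x$. By
the definition of $\ell$,
\begin{equation}\label{rem}
\Delta(\xi,\cdot)\text{ is convex and nonnegative},\qquad
\Delta(\xi,x)=x^2/2\quad\text{if }|\xi|,|x|\le\tau/2.
\end{equation}

\section{Deterministic arguments}\label{s:det}

\subsection{Proof of Lemma~\ref{l:basic}}

The convex function $t\mapsto F(t\Theta)+\lambda\|B^*+t\Theta\|_*$ attains its
minimum over $[0,1/\eta]$ at the right endpoint. Its left derivative at $1$ is
therefore nonpositive. The left derivative at $1$ of each of its two convex
summands is at least the increment of that summand over $[0,1]$. Hence
\[
F(\Theta)\le\ip{\nabla F(\Theta)}\Theta\le\lambda\big(\|B^*\|_*-\|B^*+\Theta\|_*\big).
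\]
Put $N_1=\|\Pj_{B^*}\Theta\|_*$ and $N_2=\|\Pj_{B^*}^\perp\Theta\|_*$. Since
$\|B^*+\Pj_{B^*}^\perp\Theta\|_*=\|B^*\|_*+N_2$, the triangle inequality gives
\[
\|B^*\|_*-\|B^*+\Theta\|_*+q\|\Theta\|_*\le(1+q)N_1-(1-q)N_2
=\frac{2(c_0N_1-N_2)}{c_0+1}.
\]
It remains to bound the right side by $S\|\Theta\|_\Sigma$. If $N_2>c_0N_1$, it
is negative. Otherwise the MRE (or RE) condition applies. As $\Pj_{B^*}\Theta$
has rank (or support size) at most $2r$, we get
$N_1\le\sqrt{2r}\,\|\Theta\|_\Sigma/\kappa$. The bound follows from
$2\sqrt2c_0\le(c_0+1)^2$. \qed

\subsection{Proof of Theorem~\ref{t:main}}

The first two conditions in \eqref{maincond} give $c_0\ge1$ and
$a_*+\sqrt2b_*\le C_s\le q\lambda$. If the conclusion fails, some
$\Theta=\eta\hat\Theta$ with $0<\eta\le1$ has $\|\Theta\|_\Sigma=r_0$. The vector
with entries $u_i=\{\psi(z_i-x_i)-\psi(\xi_i-x_i)\}/(\sqrt2\tau)$ is $o$-sparse,
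and $\|u\|_\infty\le\sqrt2$. The left side of \eqref{h3} equals
\[
\frac1n\sum_i\psi(\xi_i)x_i+\sqrt2\,\frac\tau n\sum_iu_ix_i+\ip{\nabla F(\Theta)}\Theta .
\]
By \eqref{h1}--\eqref{h3} and Lemma~\ref{l:basic},
\[
c_1r_0^2-c_2r_0-c_3\le(a_\F+\sqrt2b_\F+\lambda S)r_0
+(a_*+\sqrt2b_*-q\lambda)\|\Theta\|_*\le C_\lambda r_0 .
\]
Divide by $r_0$ and use $r_0>\sqrt{c_3/c_1}$. This gives
$c_1r_0\le c_2+C_\lambda+\sqrt{c_1c_3}$, contrary to \eqref{maincond}. \qed

\section{Tools for proving Theorems \ref{t:cs}--\ref{t:mc}}\label{s:tools}

\subsection{Proof of Proposition~\ref{p:key}}

Put $g_i(\Theta)=f(\xi_i,\ip{X_i}\Theta)$ and
$Z=\sup_{\Theta\in K}n^{-1}\sum_i\{\E g_i(\Theta)-g_i(\Theta)\}$. This variable
does not involve the adversary. By (i), the $i$th summand of $F(\Theta)$ is at
least $g_i(\Theta)$ if $\theta_i^*=0$. Otherwise it is at least
$-\tau|\ip{X_i}\Theta|\ge g_i(\Theta)-b$. Together with (ii), this gives
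\[
F(\Theta)\ge\gamma\|\Theta\|_\Sigma^2-\nu-b\epsilon-Z\qquad(\Theta\in K).
\]
Suppose that $\|\hat\Theta\|_\Sigma\ge R$. By continuity, some
$\Theta=\eta\hat\Theta$ with $0<\eta\le1$ gives equality in the definition of
$K$. It belongs to $K$ because $\mathcal C$ is convex, and
$\|\Theta\|_\Sigma\le R$. Lemma~\ref{l:basic} and (iii) now yield
\[
\gamma R^2=\gamma\|\Theta\|_\Sigma^2+q\lambda\|\Theta\|_*
\le\lambda SR+\nu+b\epsilon+Z\le\gamma R^2/2+Z .
\]
So $Z\ge\gamma R^2/2$. By symmetrization, and then contraction conditionally on
the sample,
\[
\E e^{tZ/2}\le\E\exp\Big(\frac tn\sup_{\Theta\in K}\sum_i\varrho_ig_i(\Theta)\Big)
\le\E\exp\Big(t\sup_{\Theta\in K}\ip G\Theta\Big).
\]
Markov's inequality finishes the proof. \qed

\subsection{Proof of Lemma~\ref{l:maurey}}

For the lasso let $\mathcal A=\{\pm e_1,\dots,\pm e_d\}$. For matrices let
$\mathcal A=\{2uv^\top\}$, where $u$ and $v$ range over the $1/4$-nets, so that
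$|\mathcal A|\le9^{d_1+d_2}$. In both cases $\max_{A\in\mathcal A}\ip MA$ is at
least the dual norm of $M$, so the convex hull of $\mathcal A$ contains the unit
ball of $\|\cdot\|_*$. Also $\|A\|_\Sigma\le2\rho$ on $\mathcal A$.

Let $m=\lceil(T\rho/R)^2\rceil$, so that $r\le m\le2(T\rho/R)^2$. Let
$\mathcal V$ be the set of all sums $\frac Tm(A_1+\dots+A_m)$ with
$A_j\in\mathcal A$. For matrices, $|\mathcal V|\le9^{mD}\le e^{3mD}$. For the
lasso, $m\ge s$ gives
\[
|\mathcal V|\le\binom{2d+m-1}{m}\le\{e(1+2d/m)\}^m\le(3ed/s)^m\le e^{3mD}.
\]
Take $\mathcal W=\{V/\|V\|_\Sigma:V\in\mathcal V,\ \|V\|_\Sigma>0\}$.

Given $\Theta$, draw $A_1,\dots,A_m$ independently from a distribution on
$\mathcal A$ with mean $\Theta/T$. Then $V=\frac Tm\sum_jA_j$ has mean $\Theta$,
and $\E\|V\|_\Sigma^2\le\|\Theta\|_\Sigma^2+4T^2\rho^2/m\le5R^2$. The condition on
$G$ gives $\ip GV=0$ when $\|V\|_\Sigma=0$. Therefore
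\[
\ip G\Theta=\E\ip GV\le\E\|V\|_\Sigma\,\max_{W\in\mathcal W}|\ip GW|
\le\sqrt5\,R\max_{W\in\mathcal W}|\ip GW| .
\]
This proves the lemma. \qed

\section{Proof of Theorems \ref{t:cs} and \ref{t:lasso}}\label{s:cs}

We apply Proposition~\ref{p:key} with $\gamma=1/12$, $w=\tau$,
$\mathcal I=\R$ and the function $f$ in \eqref{cap}, where
\[
k=2LR,\qquad x_0=k\sqrt{\log(1/\epsilon)},\qquad b=2\tau x_0,\qquad\nu=4\tau k\epsilon .
\]
If $o=0$, we omit the cap and take $b=\nu=0$. Condition (i) holds by
construction. Condition (iii) follows from \eqref{Rcs}, because
\[
b\epsilon+\nu=4\tau LR\,\epsilon\big(\sqrt{\log(1/\epsilon)}+2\big)
\le9\tau LR\,\epsilon\sqrt{\log(e/\epsilon)} .
\]

\subsection{Condition (ii)}

By the exponential series, any variable $y$ satisfies
$\E y^{2j}\le j!\,\|y\|_{\psi_2}^{2j}$. Let $x=\ip{X_i}\Theta$ have mean $\mu$ and
variance $\varsigma^2$, and put $v^2=\mu^2+\varsigma^2=\|\Theta\|_\Sigma^2$. The
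triangle and Cauchy--Schwarz inequalities give
\begin{equation}\label{mom}
\|x\|_{\psi_2}\le L\varsigma+\frac{|\mu|}{\sqrt{\log2}}\le2Lv,\qquad
(\E x^4)^{1/2}\le(2^{1/4}L\varsigma+|\mu|)^2\le\frac52L^2v^2 .
\end{equation}
Now let $\Theta\in K$, so that $v\le R$. By Markov's inequality, the event
$\mathcal B=\{|\xi_i|>\tau/2\}\cup\{|x|>\tau/2\}$ satisfies
\[
\Prob(\mathcal B)\le\frac{2\sigma}\tau+\frac{4R^2}{\tau^2}
\le\frac1{36L^4}+\frac1{12L^4}=\frac1{9L^4}.
\]
Since $\E[\psi(\xi_i)x]=0$, it follows from \eqref{rem} and \eqref{mom} that
\[
\E\{\ell(\xi_i-x)-\ell(\xi_i)\}=\E\Delta(\xi_i,x)
\ge\frac12\Big(v^2-\sqrt{\E x^4\,\Prob(\mathcal B)}\Big)\ge\frac{v^2}{12}.
\]
The increment is at most $\tau|x|$, so the cap lowers it by at most
$2\tau(|x|-x_0)_+$. As $\|x\|_{\psi_2}\le k$,
\[
\E(|x|-x_0)_+\le2\int_0^\infty e^{-(x_0+y)^2/k^2}\,dy
\le\sqrt\pi\,k\,e^{-x_0^2/k^2}\le2k\epsilon .
\]
This proves (ii).

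\subsection{The union bound}

On $K$ we have $\|\Theta\|_*\le T:=\gamma R^2/(q\lambda)$. Testing the MRE
condition on $e_1e_1^\top$, or the RE condition on $e_1$, shows that
$\kappa\le\rho$. Hence $T\rho/R\ge2S\rho/q\ge\sqrt r$. Moreover
$\mathrm{vec}(G)$ lies in the range of $\Sigma$ almost surely, because every
$\mathrm{vec}(X_i)$ does. So Lemma~\ref{l:maurey} applies.

Let $W\in\mathcal W$ and $x=\ip{X_i}W$. By \eqref{mom} and
$(2j)!\ge2^j(j!)^2$,
\[
\E e^{t\varrho_ix}\le\sum_{j\ge0}\frac{(2Lt)^{2j}j!}{(2j)!}\le e^{2L^2t^2},
\qquad\text{so}\qquad\E e^{\pm t\ip GW}\le e^{2t^2\tau^2L^2/n}.
\]
Bound the maximum over $\pm\mathcal W$ by a sum. Proposition~\ref{p:key} then
gives
\[
\Prob\big(\|\hat\Theta\|_\Sigma\ge R\big)\le2|\mathcal W|\inf_{t>0}
\exp\Big(-\frac{t\gamma R^2}4+\frac{10t^2R^2\tau^2L^2}n\Big)
=2|\mathcal W|e^{-2Q},\qquad Q=\frac{n\gamma^2R^2}{1280\,\tau^2L^2}.
\]
By \eqref{tune} and $6/90^2<1/1280$, we have
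$\log|\mathcal W|\le6D\{\gamma R\rho/(q\lambda)\}^2\le Q$. By \eqref{Rcs},
$\gamma R\ge36\tau L\sqrt{\log(2/\delta)/n}$, so $Q\ge\log(2/\delta)$. The
probability is therefore at most $2e^{-Q}\le\delta$. \qed

\section{Proof of Theorem \ref{t:mc} and Corollary \ref{c:mc}}\label{s:mc}

Here $\Sigma=I$, so $\mathrm{MRE}(r,3,1)$ holds, with $q=1/2$ and
$S=4\sqrt r$. Put $a=2\alpha^*$. Then $|\ip{X_i}\Theta|\le a$ on
$\mathcal C-B^*$. We apply Proposition~\ref{p:key} with $\mathcal I=[-a,a]$ and
\begin{gather*}
\gamma=\frac{16\lambda\sqrt r}{R},\qquad
f(\xi,x)=-\psi(\xi)x+\gamma x^2\,\mathbf 1\{|\xi|\le\tau/2\},\\
w(\xi)=|\psi(\xi)|+2\gamma a,\qquad b=2\tau a,\qquad\nu=\gamma a^2p .
\end{gather*}
The first two terms in \eqref{Rmc} ensure that
\begin{equation}\label{gam}
2\gamma\le1,\qquad2\gamma a\le\tau/2,\qquad2\gamma a\,\omega\le\lambda/32 .
\end{equation}

\subsection{Conditions (i)--(iii)}

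If $|\xi|\le\tau/2$ and $|x|\le a$, then \eqref{rem} and \eqref{gam} give
$\Delta(\xi,x)\ge\Delta(\xi,2\gamma x)/(2\gamma)=\gamma x^2$. For other $\xi$ we
use $\Delta\ge0$. Thus
$f(\xi,x)\le\ell(\xi-x)-\ell(\xi)\le\tau|x|\le b-\tau|x|$, which is (i).

Condition (ii) holds because the linear term of $f$ has mean zero and
$x^2\le a^2$. For (iii), note that $\lambda SR=\gamma R^2/4$. The last two terms
in \eqref{Rmc} give $b\epsilon\le\gamma R^2/8$ and $\nu\le\gamma R^2/9$.

\subsection{The operator norm bound}

On $K$ we have $\ip G\Theta\le(2\gamma R^2/\lambda)\|G\|_\op$. After rescaling
$t$, Proposition~\ref{p:key} reads
\[
\Prob\big(\|\hat\Theta\|_\F\ge R\big)\le e^{-t\lambda/8}\,\E e^{t\|G\|_\op}.
\]
The summands of $G$ have operator norm at most $U=2\tau d_{mc}/n$. Also
$\E[w(\xi_i)^2\mid E_i]\le(\sigma_\xi+2\gamma a)^2$, while
$\E X_iX_i^\top=d_2I$ and $\E X_i^\top X_i=d_1I$. In the matrix Bernstein
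inequality we may therefore take
\[
V=\frac{(\sigma_\xi+2\gamma a)^2\omega^2}{\Lambda}\le\frac{\lambda^2}{256\,\Lambda},
\]
where we used \eqref{gam} and $\lambda\ge32\sigma_\xi\omega$. The choice
$t=16\Lambda/\lambda$ satisfies $tU\le1$. It bounds the probability by
$(d_1+d_2)e^{-2\Lambda+\Lambda}=\delta$. This proves Theorem~\ref{t:mc}. \qed

\subsection{Proof of Corollary~\ref{c:mc}}

The given $\lambda$ is admissible in Theorem~\ref{t:mc}. Since
$\tau,\alpha^*\ge1$, the first term in \eqref{Rmc} is at most
$160\alpha^*c\,r_\lambda$. Since $\tau\epsilon\le r_\lambda^2$, we have
$\tau\epsilon/(\lambda\sqrt r)\le r_\lambda$. In case (a), Markov's inequality
gives $p\le\max\{\epsilon^{\alpha/(\alpha+1)},\pi_n\}$. In case (b), the tail
bound gives $p\le2\max\{\epsilon,\pi_n\}$. Finally, $\pi_n\le r\omega^2$. \qed

\section{Examples for Section \ref{s:implicit}}\label{s:ex}

Fix any values of the numerical constants in \cite{SF}, and a small $\delta$.
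In all examples $r=1$, and $o=0$ unless stated otherwise.

\subsection{The cone constant}

Let $M=\mathrm{diag}(3,1,1)$ and $\mathrm{rank}(E)\le1$. Since $\Pj_EM$ has rank
at most $2$, we have $\|\Pj_E^\perp M\|_*\ge1$ and
$\|\Pj_EM\|_*\le\sqrt{22}<5$. For $0<t\le1$, let $\Sigma$ have eigenvalue $t^2$
on $M$ and eigenvalue $1$ on its orthogonal complement. By compactness,
$\mathrm{MRE}(1,1/5,\kappa)$ holds with some $\kappa>0$ independent of $t$.

Take centered Gaussian covariates, $\xi_i=0$ and $B^*=3u\,e_1e_1^\top$, where
$u=\lambda/(110t^2)$. With probability at least $0.9$ we have
$n^{-1}\sum_i\ip{X_i}M^2\le110t^2$. Moving from $B^*$ to $B^*-uM$ then lowers
the objective by at least $\lambda u/2$. Hence $\|\hat\Theta\|_*\ge u/2$ and
$\|\hat\Theta\|_\Sigma\ge tu/(2\sqrt3)$. This diverges as $t\to0$, while the
printed bound stays fixed.

For the deterministic theorem, use instead a design whose empirical second
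moment matrix is $\Sigma$. Take $r_0=2\lambda S$ and $\tau\ge\sqrt n\,r_0$. Then
\eqref{h1}--\eqref{h3} hold with $c_1=1$ and all other coefficients zero, and
$\lambda>C_s=0$. The conclusion fails for small $t$ by the same calculation.

\subsection{The scale}

Take $n=1$, $(d_1,d_2)=(2,1)$, a standard Gaussian $X_1$, $\xi_1=0$ and
$B^*=e_1$. Then $\hat B$ is a multiple of $X_1$, so the error is at least the
distance from $e_1$ to the span of $X_1$. The printed bound tends to zero with
$\tau$, and its side condition then holds.

In matrix completion, let all entries of $B^*$ equal $1/d_{mc}$, and take
$\xi_i=0$ and $o=1$. For small $\tau$, the printed $\lambda$ is of order
$\sqrt{\tau/n}$. It exceeds $\tau d_{mc}$, which bounds the Lipschitz constant
of the loss in the nuclear norm. So $\hat B=0$ and the error is $1$, although
the printed bound is small for large $n$.

\subsection{The parameter $\rho$}

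Fix $d_1=d_2=d$ and let $n\to\infty$, with bounded noise. Where the printed bound
holds, $\hat\Theta=O(n^{-1/2})$. In this example and the next, all residuals then
lie in $(-\tau,\tau)$ outside an event of vanishing probability, and $\hat B$ is
interior to $\mathcal C$. The first-order condition becomes
\begin{equation}\label{kkt}
\|\Gamma-\sqrt n\,\Sigma\hat\Theta\|_\op\le\sqrt n\,\lambda+o_\Prob(1),\qquad
\Gamma=n^{-1/2}\sum_i\xi_iX_i ,
\end{equation}
where $\Sigma$ acts on matrices through $\mathrm{vec}$.

Let $d=k^2$, and let $\Pi$ be the projection that averages over $k$ blocks of
$k$ coordinates. Put $A=(I+k\Pi)^{1/2}$ and $X_i=AZ_i$, with $Z_i$ standard
Gaussian. Let the $\xi_i$ be uniform signs independent of the design, and take
$\tau=72L^4$. Then $\Sigma\succeq I$, and all its diagonal entries equal $2$.
With $\rho^2=2$, the printed theorem makes $\sqrt n\,\lambda$ and
$\sqrt n\,\|A\hat\Theta\|_\F$ both $O(k)$. Here $\Gamma=AZ$ with $Z$ standard
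Gaussian, and $\Sigma\hat\Theta=A^2\hat\Theta$. Multiply the matrix in
\eqref{kkt} by $\Pi A^{-1}$, whose Frobenius norm is less than $1$. This gives
$\|\Pi Z\|_\F=O(k)$. But $\|\Pi Z\|_\F$ concentrates around $k^{3/2}$, a
contradiction for large $k$.

\subsection{The variance in matrix completion}

Let $d_1=d_2=d$, let all entries of $B^*$ equal $1/(2d)$, and take $\alpha^*=1$.
Let $\xi_i=\pm\sqrt d$, with an independent uniform sign, when $E_i$ lies in the
first row, and let $\xi_i=0$ otherwise. Then $\E\xi_i^2=1$. With $\alpha=2$ and
$\tau=2\sqrt{n/(d\log d)}$, the printed theorem and \eqref{kkt} give
$\|\Gamma\|_\op=O(\sqrt{d\log d})$. However, the first row of $\Gamma$ converges
in law to $N(0,dI_d)$, whose norm is of order $d$. So an unconditional variance
bound is not enough.

Finally, take $d_2=1$, $n=d_1/2$, $\tau=1$ and $\xi_i=0$, and let all entries of
$B^*$ equal $d_1^{-1/2}$. The estimator vanishes on the unobserved entries, so
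its error is at least $2^{-1/2}$. The printed bound, which has $d_{mc}$ in place
of $\max\{d_1,d_2\}$, tends to zero as $d_1\to\infty$.

\end{document}
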